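# Where the Makarov Bound Is Not Achieved

Claude

*Autonomous unpublished manuscript*

### *Prescribing the exceptional thresholds in a problem of Kolmogorov, with application to Individual Treatment Effects*

**Abstract.** Given marginal distribution functions $F$ and $G$, the infimum of $P(X+Y\le z)$ over all joint distributions is the Makarov lower bound. It need not be achieved. Zhang and Richardson (2024) studied this at a single threshold $z$, and stated that failure requires an interval of maximizers of $F(x)+G(z-x)$. We study the set $N$ of all thresholds at which the bound is not achieved.

We prove that a set containing no interval equals $N$ for some pair of continuous marginals if and only if it is a countable union of closed sets. The marginals can have continuous positive densities, arbitrarily close in $L^1$ to any two given densities, with no interval of maximizers at any threshold. Thus the bound can fail to be achieved at almost every $z$ while the earlier criterion declares it achievable everywhere. We give the correct criterion. We also show that the hypothesis on intervals cannot be dropped, and that no modulus of continuity can be imposed on the densities. The results carry over to the distribution of individual treatment effects.

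## 1 Introduction

Kolmogorov asked how small and how large the distribution function of $X+Y$ can be when only the laws of $X$ and $Y$ are known. The answer is due to Makarov (1982) and Rüschendorf (1982), and Frank et al. (1987) recovered it using copulas. Fan and Park (2010) applied these bounds to individual treatment effects; see also Firpo and Ridder (2019).

Zhang and Richardson (2024) emphasized that a bound may be *best possible* without being *achievable*. For the lower bound on $P(X+Y\le z)$, they proved achievability whenever one variable is discrete, and proposed a necessary and sufficient condition in general. Their examples suggest that failure comes from two marginals that mirror each other on an interval.

Here we ask how far such results can go. Call a threshold *exceptional* if the lower bound is not achieved there. Which sets of thresholds can be exceptional? Our findings are as follows.

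1. A set containing no interval is the exceptional set of two continuous marginals if and only if it is $F_\sigma$, that is, a countable union of closed sets (Theorem 8). The rationals, every Cantor set, and certain sets of full measure all occur.
2. Each such set occurs for continuous positive densities arbitrarily close in $L^1$ to any two given densities. In these examples the condition in Theorem 21 of Zhang and Richardson holds at no threshold, so the necessity part of that theorem is false. Theorem 5 repairs it.
3. For continuous marginals the exceptional set never contains a half-line $(a,\infty)$, and the densities in item 2 cannot be given a prescribed modulus of continuity (Theorem 11).
4. If the marginals are continuous and one has a density that takes each positive value only on a null set, the exceptional set is countable (Theorem 7).

We do not classify the exceptional sets that contain intervals.

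Theorem 8 is in the spirit of Zahorski's (1946) description of the sets on which a continuous function can fail to be differentiable. Geometrically, it concerns the boundary of a Minkowski sum of two non-convex planar regions; for fine properties of convex sums see Belegradek and Jiang (2017). Lin et al. (2026) study attainment for order statistics in place of sums. We know of no earlier description of the possible exceptional sets in Kolmogorov's problem.

The difficulty is that changing $F$ near one point can affect distant thresholds. Moreover, the natural way to make a threshold exceptional is to give $F$ and $G$ parallel affine pieces, and this makes a whole interval of thresholds exceptional. The unwanted ones must be removed without disturbing the others, which may be dense and of full measure.

Section 2 fixes notation. Section 3 states the results and proves the necessary conditions. Section 4 contains the construction, with one lemma deferred to the Appendix. Section 5 treats individual treatment effects.

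## 2 Bounds on the sum and their contact sets

Let $F(x)=P(X\le x)$ and $G(y)=P(Y\le y)$, with laws $\mu$ and $\nu$. Intervals and arcs are always nondegenerate, $|\cdot|$ is Lebesgue measure, and sums and differences of sets are taken elementwise. Put
$$S(z)=\sup_{x+y=z}\{F(x)+G(y)\},\qquad \tau(z)=S(z)-1 .$$
Letting $x\to\infty$ shows that $\tau\ge0$. Hence $\tau$ is the Makarov lower bound, usually written $\tau_W(F,G)$.

**Definition 1 (Contact).** A pair $(x,y)$ is a *contact pair* if $F(x)+G(y)=S(x+y)$. We write $\Gamma$ for the set of contact pairs, and $\Gamma(Z)$ for those *over* $Z$, meaning that $x+y\in Z$. The *contact set* at $z$ is $K(z)=\{x:(x,z-x)\in\Gamma\}$.

Each $K(z)$ is closed, by upper semicontinuity. If $F$ and $G$ are continuous, then $S$ is continuous and $\Gamma$ is closed. If in addition $\tau>0$ on a compact set $Z$, then
$$\Gamma(Z)\text{ is compact and contains a pair over every }z\in Z, \tag{1}$$
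because $F(x)+G(y)\to1$ as $|x|\to\infty$ with $x+y\in Z$.

**Theorem 2** (Makarov 1982; Zhang and Richardson 2024, Theorem 13). *For all $F,G$ and $z$, we have $\tau(z)=\inf P(X+Y\le z)$, the infimum being over all joint distributions with marginals $F,G$.*

**Definition 3 (Exceptional set).** $N=N(F,G)$ is the set of $z$ at which this infimum is not achieved.

The lower bound on $P(X+Y<z)$ and the upper bound on $P(X+Y\le z)$ are always achieved (Frank et al. 1987, Theorem 3.2). The upper bound on $P(X+Y<z)$ reduces to our case on replacing $(X,Y,z)$ by $(-X,-Y,-z)$.

## 3 Achievability of the bounds

### 3.1 Prior results on the exceptional set

Zhang and Richardson show that $N$ is empty if one marginal is discrete (their Theorem 15), and that $N$ contains no jump of $\tau$ (their Theorem 19). Their Theorem 21 states that $z\in N$ exactly when $K(z)$ contains an open interval whose image under $x\mapsto(F(x),G(z-x))$ contains a line segment. The proof of necessity passes from a subset of a segment having positive measure to a subsegment. That step can fail.

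**Example 4.** Let $C\subset[0,1]$ be closed and nowhere dense, with $0,1\in C$ and $|C|>0$. Let $e\ge0$ be smooth on $[0,1]$, vanish exactly on $C$, and satisfy $|e'|<1$. Take $F(x)=x-e(x)$ and $G(y)=y$ on $[0,1]$. Then $K(1)\cap[0,1]=C$, and $(F(x),G(1-x))$ is locally constant outside $[0,1]$. So the stated condition fails at $z=1$. However, $\mu(C)=|C|>0$, and the next theorem gives $1\in N$.

### 3.2 When is the lower bound achievable?

The correct condition involves measure rather than intervals. A similar null-set condition governs the existence of absolutely continuous copulas for ordered random variables (Butucea et al. 2018).

**Theorem 5.** *Let $F,G$ be arbitrary, and let $\mu_c$ be the non-atomic part of $\mu$. Then $z\in N$ if and only if $\mu_c(K(z))>0$.*

*Proof.* Put $t=\tau(z)$, and suppose that $P(X+Y\le z)=t$. For $x\in K(z)$,
$$t\ge P(X\le x,\,Y\le z-x)=t+P(X>x,\,Y>z-x).$$
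Hence the events $\{X>x,\,Y>z-x\}$ and $\{X>x,\,X+Y\le z\}$ are null. Let $K'$ consist of the limits of strictly increasing sequences in $K(z)$, so that $K(z)\setminus K'$ is countable. If $X\in K'$, then one of these null events occurs for some $x$ in a fixed countable dense subset of $K(z)$. Thus $\mu(K')=0$, and $\mu_c(K(z))=0$.

Conversely, suppose that $\mu_c(K(z))=0$. We use the copula $C_t$ of Frank et al. (1987). Let $U$ be uniform on $(0,1)$. Put $U'=U$ if $U\le t$, and $U'=1+t-U$ otherwise. Let $X=F^{-1}(U)$ and $Y=G^{-1}(U')$, using generalized inverses. On $\{U>t,\ X+Y\le z\}$,
$$S(z)\ge F(X)+G(z-X)\ge F(X)+G(Y)\ge U+U'=S(z).$$
So $X\in K(z)$ and $U=F(X)$ on this event. If $X$ is an atom of $\mu$, the second condition confines $U$ to a countable set. The remaining part of the event has probability at most $\mu_c(K(z))=0$. Hence $P(X+Y\le z)\le t$. ∎

The proof confirms another conclusion of Zhang and Richardson: if any copula achieves the bound, then $C_t$ does.

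**Corollary 6.** *If $F$ and $G$ are continuous, then $N$ is $F_\sigma$.*

*Proof.* Since $\Gamma$ is closed, Fatou's lemma shows that $z\mapsto\mu(K(z))$ is upper semicontinuous. So each set $\{z:\mu(K(z))\ge1/n\}$ is closed. ∎

### 3.3 Special case: a density without flat levels

The next result applies when one marginal is, for example, normal, logistic or gamma.

**Theorem 7.** *Let $G$ be continuous, and let $F$ have a density $f$ with $|\{f=\lambda\}|=0$ for all $\lambda>0$. Then $N$ is countable.*

*Proof.* For Borel $C\subset K(z)$ we have $G(z-C)=S(z)-F(C)$, so
$$\mu(C)=|F(C)|=|G(z-C)|=\nu(z-C).$$
If $N$ is uncountable, there are $c>0$ and points $z_n\to z$ with $z_n\ne z$ and $\mu(K(z_n))\ge c$. We may assume that $(S(z_n)-S(z))/(z_n-z)\to\lambda\in[0,\infty]$.

The set $L=\limsup_n\,(z_n-K(z_n))$ has $\nu(L)\ge c$. For $y\in L$ we have $z-y\in K(z)$, and $F(z_n-y)-F(z-y)=S(z_n)-S(z)$ for infinitely many $n$. Thus $f=\lambda$ almost everywhere on $z-L$. This is impossible, since $\mu(z-L)=\nu(L)\ge c$. ∎

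### 3.4 Characterization of the exceptional sets without intervals

**Theorem 8.** *Let $E\subset\mathbb R$ contain no interval. The following are equivalent.*

*(i) $E$ is $F_\sigma$.*

*(ii) $E=N(F,G)$ for some continuous $F,G$.*

*(iii) Every pair of probability densities is an $L^1$ limit of pairs of continuous positive densities for which $N=E$ and every $K(z)$ is nowhere dense.*

Call a pair of distribution functions *regular* if $\tau>0$ everywhere and both have positive $C^\infty$ densities tending to zero at $\pm\infty$. Two normal laws with different variances form a regular pair. Section 4 proves the following.

**Theorem 9.** *Let $(F_*,G_*)$ be regular, with densities $f_*,g_*$. Let $E$ be an $F_\sigma$ set containing no interval, and let $0<\varepsilon<1$. There are distribution functions $F,G$ with continuous densities $f,g$ such that*
$$|f/f_*-1|<\varepsilon,\qquad |g/g_*-1|<\varepsilon,\qquad N(F,G)=E,$$
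*and every $K(z)$ is nowhere dense.*

*Proof of Theorem 8.* Clearly (iii) implies (ii), and (ii) implies (i) by Corollary 6. By Theorem 9, it remains to see that regular pairs are dense in $L^1$. Approximate the two given densities by smooth compactly supported ones. Mix these, with a small weight $\eta$, with centred normal densities of standard deviations $2$ and $1$ respectively. For each $z$ and all sufficiently negative $x$,
$$F(x)=\eta\Phi(x/2)>\eta\Phi(x-z)=1-G(z-x),$$
where $\Phi$ is the standard normal distribution function. So $\tau(z)>0$. ∎

Taking $E$ to be the complement of a dense $G_\delta$ null set gives marginals for which the bound is achieved almost nowhere, although no contact set contains an interval.

### 3.5 Limits to the characterization

We begin with a way of finding thresholds at which the bound is achieved.

**Lemma 10.** *Let $F,G$ be continuous. If the largest maximizer $z$ of $s\mapsto\tau(s)-\lambda s$ on $[a,b]$ lies in $(a,b)$, then $z\notin N$.*

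*Proof.* For all small $s>0$ we have $S(z+s)+S(z-s)<2S(z)$. But if $x$ and $x+s$ both lie in $K(z)$, then
$$S(z+s)+S(z-s)\ge F(x+s)+G(z-x)+F(x)+G(z-x-s)=2S(z).$$
So $K(z)$ is discrete, and Theorem 5 applies. ∎

**Theorem 11.** *(i) If $F,G$ are continuous, then $\tau$ is convex on every open interval contained in $N$, and $N$ contains no half-line $(a,\infty)$.*

*(ii) Let $\omega$ be nondecreasing with $\omega(0+)=0$. There is an $F_\sigma$ set $E$ containing no interval such that $E\not\subset N(F,G)$ whenever $G$ is continuous and $F$ has a density satisfying $|f(x)-f(x')|=O(\omega(|x-x'|))$ on each compact interval.*

*Proof.* (i) If $\tau$ rises above one of its chords, apply Lemma 10 with the slope of that chord. This proves convexity. If $(a,\infty)\subset N$, then $\tau$ is convex, nondecreasing and bounded there, so it equals its limit $1$. But a lower bound of $1$ is always achieved.

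(ii) For each $n$, cover the rationals by open intervals of lengths $r_j<1/n$ with $\sum_j\omega(2r_j)<1/n$. Let $O_n$ be their union, and put $E=\mathbb R\setminus\bigcap_nO_n$. Suppose that $E\subset N$.

As $\tau$ is bounded and nonconstant, it rises above its chord $L$ on some $[a,b]$. Let $z_\lambda$ be the largest maximizer of $\tau(s)-\lambda s$ on $[a,b]$. For $\lambda$ in a small interval $I$ around the slope of $L$, all $z_\lambda$ lie in a compact subset of $(a,b)$ on which $\tau>L\ge0$. By Lemma 10, they lie in every $O_n$.

By (1) there are points $x_\lambda\in K(z_\lambda)$, all in one compact set. For small $|s|$,
$$F(x_\lambda+s)-F(x_\lambda)\le\tau(z_\lambda+s)-\tau(z_\lambda)\le\lambda s,$$
and the first inequality holds for all $s$. Hence $f(x_\lambda)=\lambda$, and $\tau(z_\lambda+s)\ge\tau(z_\lambda)+\lambda s-Cs\,\omega(s)$ for $0<s\le1$, with $C$ independent of $\lambda$.

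Let $\lambda>\lambda'$, so that $z=z_\lambda\le z'=z_{\lambda'}$. If $z'-z\le r$ and $r>0$ is below a fixed constant, then
$$\tau(z)+\lambda(z'-z+r)-2Cr\,\omega(2r)\le\tau(z'+r)\le\tau(z)+\lambda(z'-z)+\lambda'r .$$
Thus $\lambda-\lambda'\le2C\omega(2r)$. Summing over the intervals forming $O_n$ gives $|I|\le2C/n$ for all large $n$, a contradiction. ∎

The table summarizes the results of this section.

| Marginals | Exceptional set | Source |
|---|---|---|
| One is discrete | Empty | Zhang and Richardson |
| Continuous; one has a density without flat levels | Countable | Theorem 7 |
| Continuous | $F_\sigma$, with no half-line $(a,\infty)$ | Corollary 6, Theorem 11 |
| Continuous positive densities | Can be any $F_\sigma$ set without intervals | Theorem 8 |

## 4 Proof of Theorem 9

We add compact pieces of $E$ to the exceptional set one at a time. Each piece receives intervals of contact from parallel affine pieces of $F$ and $G$. Wherever these pieces are in contact, we also keep a spare contact pair. The spare pairs let us increase $S$ at unwanted thresholds later, which destroys the intervals of contact there.

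### 4.1 Raises and configurations

A *cutoff* is a smooth compactly supported function with values in $[0,1]$. A *raise* replaces $(F,G)$ by $(\tilde F,\tilde G)=(F+\varphi,G+\psi)$, where $\varphi,\psi\ge0$ are smooth and compactly supported. A tilde marks objects after the raise.

The *size* of a raise is $\|\varphi'/f_*\|_\infty+\|\psi'/g_*\|_\infty$, which also bounds $\|\varphi\|_\infty+\|\psi\|_\infty$. We start from $(F_*,G_*)$ and keep the total size below $\varepsilon/2$, so each finite sequence of raises gives a regular pair. "There is a small raise" means that its size can be made arbitrarily small. When the supports stay in a fixed compact set, it suffices to make $\varphi'$ and $\psi'$ uniformly small.

At a contact pair of a regular pair,
$$f(x)=g(y),\qquad f'(x)+g'(y)\le0. \tag{2}$$
We call $f(x)$ the *slope* of the contact pair.

**Lemma 12.** *Let $(F,G)$ be regular.*

*(a) Let $Q\subset\mathbb R^2\setminus\Gamma$ and $Z\subset\mathbb R$ be compact, and let $U\supset\Gamma(Z)$ be open. Every pair uniformly close enough to $(F,G)$ has $Q\cap\tilde\Gamma=\emptyset$ and $\tilde\Gamma(Z)\subset U$.*

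*(b) For a raise, we have $(x,y)\in\tilde\Gamma$ and $\varphi(x)=\psi(y)=0$ if and only if $(x,y)\in\Gamma$ and $\tilde S(x+y)=S(x+y)$.*

*Proof.* The function $S(x+y)-F(x)-G(y)$ is bounded away from zero on $Q$ and, as in (1), on $\{x+y\in Z\}\setminus U$. It changes by at most $2\|\tilde F-F\|_\infty+2\|\tilde G-G\|_\infty$. This gives (a). Part (b) follows from $\varphi,\psi\ge0$ and $\tilde S\ge S$. ∎

A contact pair $(x,y)$ is *$r$-supported* if $F(x+s)\ge F(x)+f(x)s$ for $|s|\le r$. By Lemma 12(b), it remains an $r$-supported contact pair after any raise that leaves $S(x+y)$ unchanged.

**Definition 13.** A *configuration* consists of a regular pair $(F,G)$, a compact nowhere dense set $\Pi$, compact sets $A,B$, finite sets $V,\Lambda$, and a number $r>0$, such that:

- **(C1)** $V\cap B=\emptyset$; $f\in\Lambda$ on $A$; $g\in\Lambda$ on $B\cup V$; and $g'\ne0$ on $V$.
- **(C2)** For $(x,y)\in\Gamma$, we have $x\in A$ if and only if $y\in B$.
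- **(C3)** If $(x,y)\in\Gamma(\Pi)$ and $y\notin B$, then $y\in V$ and $F$ is affine near $x$.
- **(C4)** If $(x,y)\in\Gamma$ and $y\in B$, then $(x+y-v,v)$ is an $r$-supported contact pair for some $v\in V$.

Here $\Pi$ is the part of $E$ already treated, $A\times B$ carries the intervals of contact, and $V$ supplies the spare pairs. Let $A^*$ be the union of $A$ and the first coordinates of $\Gamma(\Pi)$. This set is compact, it is contained in $A\cup(\Pi-V)$, and $f\in\Lambda$ on it.

**Definition 14.** A raise is *safe* if:

- **(S1)** $\varphi=0$ near $A^*$, $\psi=0$ on $B\cup V$, and $\tilde g'\neq0$ on $V$;
- **(S2)** $\varphi(x)=\psi(y)=0$ for every $(x,y)\in\tilde\Gamma$ with $x\in A$, or $y\in B$, or $x+y\in\Pi$.

**Lemma 15.** *(a) A safe raise preserves (C1)–(C4) and the set $\Gamma(\Pi)$, and creates no new contact pair with $y\in B$. A succession of safe raises is safe.*

*(b) Let $C_1,C_2$ be compact and disjoint from $A^*$ and $B\cup V$ respectively. Every sufficiently small raise with $\operatorname{supp}\varphi\subset C_1$ and $\operatorname{supp}\psi\subset C_2$ is safe.*

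*Proof.* (a) A nonnegative smooth function has zero derivative at its zeros, so (C1) persists. By Lemma 12(b), the pairs in (S2) were contact pairs before, and $S$ is unchanged at their sums. This preserves (C2) and (C4). With (1), it also gives $\tilde S=S$ on $\Pi$, hence $\tilde\Gamma(\Pi)=\Gamma(\Pi)$. Now (S1) preserves (C3). For two successive safe raises, (S2) follows by applying Lemma 12(b) to the second.

(b) The compact sets $A\times C_2$, $C_1\times B$ and $\{(x,y):x+y\in\Pi,\ x\in C_1\text{ or }y\in C_2\}$ miss $\Gamma$. Apply Lemma 12(a). ∎

### 4.2 Lifting the bound away from $\Pi$

**Lemma 16.** *Let $Z$ be compact and disjoint from $\Pi$, and let $D$ be closed and nowhere dense. There is a small safe raise such that:*

*(a) $\varphi=0$ on $D$, and the set $\{g\in\Lambda\}$ is unchanged;*

*(b) $\tilde S(z)>S(z)$ for each $z\in Z$ such that some $(z-v,v)$, $v\in V$, was an $r$-supported contact pair;*

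*(c) no pair in $\tilde\Gamma(Z)$ has $y\in B$.*

*Proof.* Part (c) follows from (b), (C4), (S2) and Lemma 12(b). For the rest, we treat the points of $V$ one after another. Supported pairs persist wherever $S$ has not yet increased. So it suffices to fix $v\in V$ and to increase $S$ on the compact set $Z_v$ of those $z\in Z$ for which $(z-v,v)$ is currently an $r$-supported contact pair. Assume that $Z_v\ne\emptyset$.

Let $\ell$ be the tangent line of $G$ at $v$, and put $e=\ell-G$. The existence of a supported contact pair gives $e\ge0$ near $v$, so $e''(v)>0$ by (C1). Fix $\rho_0>0$ so small that:

- the interval $[v-2\rho_0,v+2\rho_0]$ meets $B\cup V$ only in $v$, and on it $e''>0$ and $e\le1$;
- $F$ is affine on $[x_0-2\rho_0,x_0+2\rho_0]$ whenever $(x_0,v)\in\Gamma(\Pi)$.

By (C2), $Z_v-v$ misses $A$. Let $\rho>0$ be small, with $4\rho$ less than each of $\rho_0$, $r$, $\operatorname{dist}(Z_v,\Pi)$ and $\operatorname{dist}(Z_v-v,A)$. Since $(\Pi-V)\cup D$ is nowhere dense, there is a finite set $R$ outside $A^*\cup D$ at Hausdorff distance less than $\rho$ from $Z_v-v$. Take a cutoff $\varphi_0$ equal to $1$ on $R$, supported within $2\rho$ of $Z_v-v$ and outside $A^*\cup D$.

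Take an even cutoff $\chi$, nonincreasing on $[0,\infty)$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For $\eta\in(0,1)$, chosen small after $\rho$, put
$$\varphi=2\eta\varphi_0,\qquad \psi(y)=(1-\eta)\,\chi\!\left(\frac{y-v}{\rho}\right)e(y).$$
Then $\psi'=O(\rho)$ uniformly in $\eta$. For $|y-v|\le2\rho$, the derivative of $\ell-\tilde G=(1-(1-\eta)\chi)e$ has the sign of $y-v$, and $\tilde g=g(v)+O(\rho)$. Also $\tilde g'(v)=\eta g'(v)$. This gives (a) and (S1).

For $z\in Z_v$, choose $x'\in R$ within $\rho$ of $z-v$. The support property gives
$$\tilde F(x')+\tilde G(z-x')\ge S(z)+2\eta-\eta\,e(z-x')>S(z).$$

It remains to check (S2). The pairs with $x\in\operatorname{supp}\varphi_0$ and either $y\in B$ or $x+y\in\Pi$ form a compact set missing $\Gamma$. On this set $\psi(y)=0$, by the choice of $\rho$. Since $\tilde S\ge S$, the set misses $\tilde\Gamma$ for small $\eta$. Thus every pair $(x,y)$ in (S2) has $\varphi(x)=0$.

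Suppose that such a pair has $\psi(y)>0$. Then $0<|y-v|\le2\rho$, so $y\notin B$. For small $\rho$ and $\eta$, Lemma 12(a) applied to $A\times[v-\rho_0,v+\rho_0]$ excludes $x\in A$. So $x+y\in\Pi$, and the same lemma places $(x,y)$ within $\rho_0$ of a pair in $\Gamma(\Pi)$. That pair must have the form $(x_0,v)$. Hence $F$ is affine with slope $g(v)$ between $x$ and $x+y-v$, and
$$\tilde F(x+y-v)+\tilde G(v)\ge F(x)+\ell(y)>\tilde F(x)+\tilde G(y).$$
This contradicts $(x,y)\in\tilde\Gamma$. ∎

### 4.3 Adding a compact set of thresholds

Throughout this subsection, $T$ is nonempty, compact, nowhere dense and disjoint from $\Pi$. We first separate the contact pairs over $T$ from those already in use.

**Lemma 17.** *There is a small safe raise after which no contact pair over $T$ has slope in $\Lambda$.*

*Proof.* **Step 1.** By Lemma 16(c), we may assume that no contact pair over $T$ has $y\in B$. Choose a bounded open set $O$ with $\Gamma(T)\subset\mathbb R\times O$ and $\overline O\cap B=\emptyset$. We take the remaining raises small enough to preserve this inclusion.

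**Step 2.** The points of $V$ are isolated in $\{g\in\Lambda\}$, so $C=\{y\in\overline O\setminus V:g(y)\in\Lambda\}$ is compact. Take a cutoff $\chi$ equal to $1$ near $C$ and supported outside $B\cup V$. Raise $G$ by $\eta\chi(y)(y+M)$, with $M$ large enough to make this nonnegative.

By Sard's theorem, we can choose $\eta>0$ arbitrarily small with every $\lambda-\eta$, $\lambda\in\Lambda$, a regular value of $g$. The raise is safe by Lemma 15(b). For small $\eta$, every point of $\overline O\setminus V$ with $\tilde g\in\Lambda$ is interior to $\{\chi=1\}$, where $\tilde g=g+\eta$. So these points satisfy $\tilde g'\ne0$, and there are finitely many of them. Add them to $V$ for the rest of this proof. We still have a configuration, and now
$$\overline O\cap\{g\in\Lambda\}\subset V. \tag{3}$$

**Step 3.** Put $D=T-V$, a compact nowhere dense set. Let $C'$ consist of those $x$ such that $(x,v)\in\Gamma(T)$ for some $v\in V$ and $F$ is not affine near $x$. This set is compact, and it misses $A^*$ by (C2) and (C3).

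Take a cutoff $\chi$ supported outside $A^*$, equal to $1$ near $C'$, and identically $0$ or identically $1$ near each point of $D$. On an interval containing its support, approximate $f$ uniformly by a smooth function $q$ that is constant near each point of $D$. Both choices are possible because $D$ is nowhere dense. Let $Q\ge F$ be an antiderivative of $q$ close to $F$ on this interval, and raise $F$ by $\chi(Q-F)$. This is safe by Lemma 15(b).

Now let $(x,v)\in\tilde\Gamma(T)$ with $v\in V$, so that $x\in D$. If $\chi=1$ near $x$, then $\tilde F=Q$ near $x$. If $\chi=0$ near $x$, then $(x,v)\in\Gamma(T)$ and $x\notin C'$. In both cases $\tilde F$ is affine near $x$. By compactness, all such pairs are $r$-supported once $r$ is decreased.

**Step 4.** Apply Lemma 16 with $Z=T$ and this $D$. A contact pair $(x,v)$ over $T$, with $v\in V$, would now have $\varphi(x)=\psi(v)=0$. It would therefore be an old contact pair with $S(x+v)$ unchanged, contrary to Step 3 and Lemma 16(b). So there is no such pair. Since (3) persists, the lemma follows. ∎

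**Lemma 18.** *There is a small safe raise after which the following hold for some finite set $\Lambda'$ disjoint from $\Lambda$.*

*(a) Every contact pair over $T$ has slope in $\Lambda'$.*

*(b) For $\lambda\in\Lambda'$, the sets $\{f=\lambda\}$ and $\{g=\lambda\}$ are finite unions of compact intervals. We call their components the* edges *of $F$ and $G$.*

*(c) No point of $T$ is the sum of an endpoint of an edge of $F$ and an endpoint of an edge of $G$.*

*Proof.* First apply Lemma 17. Choose compact sets $W_1,W_2\subset(0,\infty)\setminus\Lambda$ such that all slopes over $T$ are interior to $W_1$, and $W_1$ is interior to $W_2$. The sets $\{f\in W_2\}$ and $\{g\in W_2\}$ are compact, since the densities vanish at infinity. They miss $A^*$ and $B\cup V$ respectively. Take cutoffs $\chi_1,\chi_2$ equal to $1$ near them, supported in some $(-M,M)$ and outside $A^*$ and $B\cup V$ respectively.

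On $[-M,M]$, approximate $f$ and $g$ within $O(\eta)$ by step functions with values in $\eta\mathbb Z$. As $T$ is nowhere dense, their finite sets of jumps $R_1,R_2$ can be chosen so that $R_1+R_2$ misses $T$. Take a small $\rho>0$ such that $R_1+R_2+[-2\rho,2\rho]$ also misses $T$.

Smooth each jump monotonically within distance $\rho$, in such a way that every value of $\eta\mathbb Z$ that is crossed is taken on an interval. Call the resulting functions $q_1,q_2$. They have antiderivatives $Q_1\ge F$ and $Q_2\ge G$ within $O(\eta)$ of $F$ and $G$. Raise by $\chi_1(Q_1-F)$ and $\chi_2(Q_2-G)$.

For small $\eta$ this raise is safe, and the slopes over $T$ stay in $W_1$. Any point where $\tilde f\in W_1$ or $q_1\in W_1$ has $f\in W_2$, so $\tilde f=q_1$ near it. The same holds for $\tilde g$ and $q_2$. Thus (b) and (c) hold with $\Lambda'=\eta\mathbb Z\cap W_1$. If $x+y\in T$, then $\operatorname{dist}(x,R_1)>\rho$ or $\operatorname{dist}(y,R_2)>\rho$, and (2) gives (a). ∎

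On the edges we place a periodic pattern, constructed in the Appendix. It creates intervals of contact together with spare pairs, and prevents its two flat parts from being in contact with anything but each other.

**Lemma 19.** *Let $\mathsf T$ be a closed nowhere dense subset of a circle $\mathbb R/p\mathbb Z$. There are smooth functions $\alpha^\circ,\beta^\circ\ge1$ and $a,b\ge0$ on the circle, finite unions of closed arcs $\mathsf A,\mathsf B$, and a finite nonempty set $\mathsf V$, with the following properties. Put*
$$\alpha=\alpha^\circ+a,\qquad\beta=\beta^\circ+b,\qquad\sigma(z)=\max_{x+y=z}\{\alpha(x)+\beta(y)\},$$
*and call the maximizing pairs* optimal.

*(a) On $\mathsf A$, $\alpha$ is constant and $a>0$. On $\mathsf B$, $\beta$ is constant and $b>0$. The function $a$ vanishes on some arc, $b$ vanishes near $\mathsf V$, and $\beta'=0>\beta''$ on $\mathsf V$.*

*(b) Every optimal pair lies in $\mathsf A\times\mathsf B$ or has $a(x)=b(y)=0$. If an optimal pair with sum $z$ lies in $\mathsf A\times\mathsf B$, then for each $v\in\mathsf V$ the pair $(z-v,v)$ is optimal and $\alpha(z-v)=1$. In particular, $\sigma(z)=\max_{x+y=z}\{\alpha^\circ(x)+\beta^\circ(y)\}$ for all $z$.*

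*(c) Let $z\in\mathsf T$. All pairs in $\mathsf A\times\mathsf B$ with sum $z$ are optimal, and their first coordinates contain an arc of a length independent of $z$. Every other optimal pair with sum $z$ has $y\in\mathsf V$ and $\alpha=1$ near $x$.*

**Proposition 20.** *There is a small safe raise after which the pair belongs to a configuration with $\Pi\cup T$ in place of $\Pi$ and $B\cup B'$ in place of $B$. Here $B'$ is a finite union of compact intervals disjoint from $B$, and:*

*(a) no contact pair over $T$ has $y\in B$;*

*(b) for some $l>0$ and all $z\in T$, the set $B'\cap(z-K(z))$ contains an interval of length $l$.*

*Proof.* Apply Lemma 18. Below, $I$ denotes an edge of $F$ and $J$ an edge of $G$. The *depth* of a point in an edge is its distance from the nearer endpoint. If $I$ and $J$ have equal slopes, then $F(x)+G(y)=L_{IJ}(x+y)$ on $I\times J$ for an affine function $L_{IJ}$. By Lemma 18 and compactness, there is $d>0$ such that all edges are longer than $10d$, and each $z\in T$ has a contact pair with both coordinates at depth greater than $5d$.

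Apply Lemma 19 with $p=d/2$ to the image of $T$ in $\mathbb R/p\mathbb Z$, which is closed and nowhere dense. Regard the resulting functions and sets as periodic on $\mathbb R$. For each edge $I$ choose:

- a cutoff $\chi_I$ supported in $I$, such that $I^1=\{\chi_I=1\}$ is an interval containing all points of depth at least $d$;
- an interval $I^2$ whose endpoints lie one near each end of $I$, have depth between $3d$ and $4d$, and have neighbourhoods on which $a=0$.

Choose $\chi_J,J^1,J^2$ likewise, with $b$ in place of $a$. We also require that the endpoints of $I^1$ avoid the nowhere dense set $T-\mathsf V$, and that those of $J^1$ avoid $\mathsf V$. Put
$$\varphi=h\sum_I\big(\chi_I\alpha^\circ+\mathbf 1_{I^2}\,a\big),\qquad \psi=h\sum_J\big(\chi_J\beta^\circ+\mathbf 1_{J^2}\,b\big).$$
These functions are smooth, with $\varphi\le h\alpha$ and $\psi\le h\beta$. The edges miss $A^*$ and $B\cup V$ respectively, because $\Lambda'\cap\Lambda=\emptyset$. Choose $h>0$ last, so small that the raise is safe and that $|\varphi'|,|\psi'|$ are less than every gap between elements of $\Lambda'$. Define
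$$A'=\mathsf A\cap\bigcup_II^2,\qquad B'=\mathsf B\cap\bigcup_JJ^2,\qquad V'=\mathsf V\cap\bigcup_JJ^1 .$$
We claim that $\Pi\cup T$, $A\cup A'$, $B\cup B'$, $V\cup V'$, $\Lambda\cup\Lambda'$ and $\min(r,d)$ form a configuration. Condition (C1) follows from Lemma 19(a). By safety, (C2)–(C4) need checking only for the new sets.

By Lemma 19(b),
$$\tilde S(z)\ge L_{IJ}(z)+h\sigma(z) \tag{4}$$
whenever $I,J$ have equal slopes and $I^1\cap(z-J^1)$ has length at least $p$.

*Contact over $T$.* For $z\in T$, the choice of $d$ and (4) give $\tilde S(z)=S(z)+h\sigma(z)$. So the new contact pairs over $z$ are exactly the old ones that are optimal and satisfy $\varphi(x)=h\alpha(x)$ and $\psi(y)=h\beta(y)$. This proves (a). The old contact pairs include a segment in some $I^2\times J^2$ covering more than two periods, so Lemma 19(c) gives (b).

For a new contact pair over $T$, the two equalities force $x$ into some $I^1$ and $y$ into some $J^1$. If $(x,y)\in\mathsf A\times\mathsf B$, they also force $y\in B'$. Otherwise $y\in V'$ and $\alpha=1$ near $x$. In that case $x\in T-\mathsf V$ is interior to $I^1$, so $\tilde F$ is affine near $x$. This proves (C3).

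*Contact involving $A'$ or $B'$.* Let $(x,y)\in\tilde\Gamma$ with $x\in A'\cap I$, and put $z=x+y$. Then $\tilde g(y)=\tilde f(x)$ is the slope of $I$. Since $\psi$ is supported in the edges, the choice of $h$ forces $y$ into an edge $J$ of that slope.

Moving $y$ towards the middle of $J$ by any amount between $d$ and $2d$, with the sum fixed, puts the pair in $I^1\times J^1$. Hence (4) applies, and
$$L_{IJ}(z)+h\sigma(z)\le\tilde F(x)+\tilde G(y)\le L_{IJ}(z)+h\{\alpha(x)+\beta(y)\}.$$
So $(x,y)$ is optimal and $\psi(y)=h\beta(y)$. Lemma 19(b) gives $y\in\mathsf B$, and therefore $y\in B'$. The same argument with the coordinates exchanged completes (C2).

For such a pair, choose $v\in\mathsf V$ within $p$ of $y$. Then $v\in V'$, and $z-v$ has depth at least $2d$ in $I$. By Lemma 19(b), $(z-v,v)$ is a contact pair with $\varphi(z-v)=h$. Since $\varphi\ge h$ on $I^1$, it is $d$-supported. This proves (C4). ∎

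### 4.4 Passing to the limit

The set $E$ is a countable union of compact nowhere dense sets. Such sets are totally disconnected, so a relatively open subset of one of them is a countable disjoint union of compact sets. Hence $E$ is a disjoint union of compact nowhere dense sets $T_1,T_2,\dots$, some possibly empty. Put $\Pi_n=T_1\cup\dots\cup T_n$.

Start with $(F_*,G_*)$ and the configuration in which all sets are empty. Stage $n$ has three steps.

**Adding $T_n$.** Apply Proposition 20 to $T_n$, and write $B_n,l_n$ for $B',l$. If $T_n$ is empty, put $B_n=\emptyset$. Now $B=B_1\cup\dots\cup B_n$.

**Removing unwanted thresholds.** The set
$$Z_n=\bigcup_{k\le n}\{x+y:(x,y)\in\Gamma,\ y\in B_k,\ \operatorname{dist}(x+y,\Pi_k)\ge1/n\}$$
is compact by (C2). Its $k$th part misses $\Pi_k$ by definition. That part also misses $T_j$ for $k<j\le n$, by Proposition 20(a), since $\Gamma(T_j)$ has not changed since $T_j$ was added. So Lemma 16 applies with $Z=Z_n$ and $D=\emptyset$. Afterwards, by Lemmas 15(a) and 16(c), the compact set
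$$H_n=\bigcup_{k\le n}\{(x,y):|x|\le n,\ y\in B_k,\ \operatorname{dist}(x+y,\Pi_k)\ge1/n\}$$
contains no contact pair.

**Thinning all other contact.** Choose a compact $C\subset[-n,n]\setminus(B\cup V)$ with $|[-n,n]\setminus(B\cup C)|<1/(2n)$. Take a cutoff $\chi$ equal to $1$ near $C$ and supported outside $B\cup V$. Put $\kappa=1+\max_{[-n,n]}|f'|+\max_{[-n,n]}|g'|$. Take a smooth $1$-periodic $\zeta\ge0$ with $\zeta''\ge\kappa$ outside a set of measure less than $1/(2n(2n+1))$ in each period.

Raise $G$ by $\eta^2\chi(y)\zeta(y/\eta)$, with $\eta<1$ small. This raise has size $O(\eta)$ and is safe, so $H_n$ still contains no contact pair. Put $C_n=\{y\in C:\zeta''(y/\eta)\ge\kappa\}$. By (2), the compact set $H_n'=[-n,n]\times C_n$ contains no contact pair, and
$$|[-n,n]\setminus(B\cup C_n)|<1/n. \tag{5}$$

After stage $n$, we require all later raises to have total size so small that Lemma 12(a) applies to $H_n\cup H'_n$. Only finitely many requirements are in force at any stage, so they can all be met.

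The pairs converge to distribution functions $(F,G_\infty)$. Their densities are continuous and within a factor $1\pm\varepsilon/2$ of $f_*,g_*$. The limit has $\tau>0$, so its contact sets are nonempty and compact. It has three further properties.

1. For $z\in T_k$, the set $B_k\cap(z-K(z))$ contains an interval of length $l_k$, since those contact pairs survive every later stage.
2. A contact pair with $y\in B_k$ has $x+y\in\Pi_k\subset E$, since it avoids every $H_n$.
3. For every $z$, the set $(z-K(z))\setminus\bigcup_kB_k$ is null, by (5) and avoidance of every $H'_n$.

Finally we remove the intervals from the contact sets. For each nonempty $B_k$, choose a dense open subset $O_k$ of its interior with $|O_k|<l_k$. Choose a smooth $e_k\ge0$, positive exactly on $O_k$, with $|e_k'|<2^{-k-2}\varepsilon g_*$. Put $G=G_\infty-\sum_ke_k$. This is a distribution function whose density is continuous and satisfies the required bound.

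The sets $B_k$ are disjoint. So by properties 1 and 2, every $z$ has a contact pair with $y\notin\bigcup_kO_k$. Therefore $S$ is unchanged, and the contact pairs of $(F,G)$ are exactly those of $(F,G_\infty)$ with $y\notin\bigcup_kO_k$.

For $z\in E$, property 1 now gives $|K(z)|>0$. For $z\notin E$, properties 2 and 3 give $|K(z)|=0$. As $f>0$, Theorem 5 yields $N(F,G)=E$. If $z-K(z)$ contained an interval, then by property 3 it would contain a subinterval of some $B_k$, and so would meet $O_k$. Hence the closed set $K(z)$ is nowhere dense. This proves Theorem 9. ∎

## 5 A causal perspective

Let the potential outcomes $Y_1,Y_0$ have continuous distribution functions $F_1,F_0$, and let $\Delta=Y_1-Y_0$. A randomized experiment identifies $F_1$ and $F_0$. The compatible values of $P(\Delta\le\delta)$ form a convex set $\Theta(\delta)$, which contains its supremum. Its infimum is the bound of Fan and Park (2010),
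$$F^L(\delta)=\sup_y\{F_1(y)-F_0(y-\delta)\}.$$
This is $\tau(\delta)$ for $X=Y_1$ and $Y=-Y_0$. The exceptional set therefore consists of the effect sizes $\delta$ at which $\Theta(\delta)$ omits its lower endpoint.

**Corollary 21.** *(i) Let $E$ contain no interval. There are continuous $F_1,F_0$ with $\{\delta:F^L(\delta)\notin\Theta(\delta)\}=E$ if and only if $E$ is $F_\sigma$.*

*(ii) For an $F_\sigma$ set $E$ containing no interval, let $\mathcal H_E$ be the class of pairs $(F_1,F_0)$ with continuous positive densities and exceptional set $E$. Consider any test based on independent i.i.d. samples of fixed finite sizes from the two arms. The supremum of its rejection probability over $\mathcal H_E$ does not depend on $E$.*

*Proof.* Part (i) is Theorem 8. For (ii) we use the approximation argument of Bahadur and Savage (1956); see also Romano (2004). The rejection probability is continuous in the two densities for the $L^1$ norm. By Theorem 8(iii), each $\mathcal H_E$ is dense among all pairs of densities. ∎

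In particular, consider the hypothesis that the lower bound is achievable at every effect size. In the model of continuous positive densities, no test of this hypothesis has power exceeding its size against any class $\mathcal H_E$, even when $E$ has full measure.

## Appendix: Proof of Lemma 19

Write $I_s=[-s,s]$. By rescaling, take $p=1$. A rotation of $\mathsf T$ can be absorbed into $\alpha^\circ$, $a$ and $\mathsf A$, so we may assume that $\mathsf T$ misses $I_{10\gamma}$ for some $0<\gamma<1/100$. We construct $\alpha^\circ\ge0$ and $\beta^\circ\ge-5$, and add constants at the end.

**The sets.** Put $\mathsf B=I_\gamma$ and $\mathsf V=\{-3\gamma,3\gamma\}$. Finite unions of translates of $\mathsf T$ are closed and nowhere dense, so we can make the following choices in order.

1. Choose a finite set $A_0\not\ni0$, meeting every arc of length $\gamma$, such that $C=A_0+\mathsf V$ misses $\mathsf T$.
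2. Choose $0<w<\gamma/10$ such that $C+I_{2w}$ misses $\mathsf T$ and $I_{2w}$ misses $A_0$.
3. Choose a finite set $W_0\subset I_{4\gamma}\setminus A_0$ such that $W_0+I_w\supset I_{4\gamma}$ and $W_0+C$ misses $\mathsf T$. Put $W=W_0\cup I_{2w}$.
4. Choose $0<u<w/2$ such that $W+C+I_{2u}$ misses $\mathsf T$ and $W+I_u$ misses $A_0+I_u$.

Put $\mathsf A=A_0+I_{u/2}$.

**The functions.** Choose smooth functions as follows.

- $\alpha^\circ$ has values in $[0,4]$, equals $4$ on $W$, and is supported in $W+I_u$.
- $a$ is a cutoff supported in $A_0+I_u$, with $\{a=1\}=\mathsf A$.
- $s$ is a cutoff supported in $\mathsf V+I_{3w/2}$, with $s\ge9/10$ on $\mathsf V+I_w$, $\{s=1\}=\mathsf V$, and $s''<0$ on $\mathsf V$.
- $c$ is a cutoff supported in $C+I_u$ and equal to $1$ on $C$.
- $\theta$ is a cutoff supported in $I_{2\gamma}$, with $\{\theta=1\}=\mathsf B$.

Define
$$\beta^\circ=-(1-s)(5-3c),\qquad b=\theta\,(-1-\beta^\circ).$$
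The supports of $\theta$ and $s$ are disjoint, so $b\ge\theta\ge0$. We have $\beta\le0$, with equality exactly on $\mathsf V$. Outside $\operatorname{supp}s$ we have $\beta\le-1$, with equality exactly on $\mathsf B$. On $A_0+I_u$ we have $\alpha=a\le1$, with equality exactly on $\mathsf A$. Part (a) follows directly.

Let $\sigma^\circ(z)=\max_{x+y=z}\{\alpha^\circ(x)+\beta^\circ(y)\}\le\sigma(z)$. Then
$$\sigma^\circ\ge0\ \text{ everywhere},\qquad \sigma^\circ\ge2\ \text{ on }C+I_{2w},\qquad \sigma^\circ\ge\tfrac72\ \text{ on }I_{7\gamma}. \tag{6}$$
For the first inequality take $y\in\mathsf V$. For the second take $x\in I_{2w}$ and $y\in C$. For the third take $x\in W_0$ and $y\in\mathsf V+I_w$.

**Proof of (b).** Let $(x,y)$ be optimal with sum $z$. Its value is nonnegative by (6).

Suppose that $a(x)>0$. If $y\in\operatorname{supp}s$, then $z\in C+I_{2w}$ while the value is at most $1$, contrary to (6). So $y\notin\operatorname{supp}s$, and a nonnegative value forces $(x,y)\in\mathsf A\times\mathsf B$.

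Suppose instead that $a(x)=0$ and $b(y)>0$. Then $\beta(y)\le-1$, so $\alpha^\circ(x)>0$ and $x\in I_{5\gamma}$. Hence $z\in I_{7\gamma}$ while the value is at most $3$, again contrary to (6).

Finally, an optimal pair in $\mathsf A\times\mathsf B$ gives $\sigma(z)=0$. For $v\in\mathsf V$, the pair $(z-v,v)$ has value $\alpha(z-v)\ge0$. It is therefore optimal, with $\alpha(z-v)=0$.

**Proof of (c).** Let $x+y=z\in\mathsf T$. There are three cases.

- If $x\in W+I_u$, then $y\notin I_{4\gamma}$ and $y\notin C+I_u$. So $\beta(y)=-5$, and the value is at most $-1$.
- If $x\in A_0+I_u$, then $y\notin\operatorname{supp}s$, because $\mathsf T$ misses $C+I_{2w}$. So the value is at most $0$, with equality exactly on $\mathsf A\times\mathsf B$.
- Otherwise $\alpha=0$ near $x$. The value is at most $0$, with equality exactly when $y\in\mathsf V$.

Thus $\sigma(z)=0$, and the optimal pairs are as claimed. The arc $z-I_{\gamma/2}$ meets $A_0$, so $\mathsf A\cap(z-\mathsf B)$ contains an arc of length $u$. Adding $1$ to $\alpha^\circ$ and $6$ to $\beta^\circ$ completes the proof. ∎
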